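# A SHORT PROOF OF STRONG CONVERGENCE FOR THE DONG–HE ITERATION FOR VARIATIONAL INCLUSIONS, EQUILIBRIUM PROBLEMS AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Dong and He for common solutions of finitely many variational inclusions, an equilibrium problem and a sequence of fixed point problems in a Hilbert space. The proof rests on one scalar inequality, in which the residuals of the method act as a penalty. It needs no preliminary bound on the iterates, no asymptotic regularity, no theory of $W$-mappings and no case analysis. Like the original proof, it requires a relaxation parameter in $(0,1)$ and a restriction on the forward–backward step sizes, for which a positive lower bound suffices. The original statement omits these two requirements, and we show that it is false without either one. Its four conditions on the variation of the data turn out to be unnecessary.

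**Key words.** Variational inclusion, equilibrium problem, nonexpansive mapping, $W$-mapping, viscosity approximation.

**AMS Subject Classifications:** 47H05; 47H09; 47J25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. Three kinds of solution sets will be considered. For a bifunction $F:C\times C\to\mathbb R$, the solutions of the equilibrium problem form the set
$$EP(F)=\{x\in C: F(x,y)\ge 0\ \text{ for all } y\in C\}.$$
For $A:H\to H$ and a set-valued operator $M$ on $H$, the solutions of the variational inclusion $0\in Ax+Mx$ form the set $I(A,M)$. The fixed points of a mapping $S$ form the set $\operatorname{Fix}(S)$. We look for a point of
$$\Omega=\bigcap_{k=1}^N I(A_k,M_k)\ \cap\ EP(F)\ \cap\ \bigcap_{n=1}^\infty \operatorname{Fix}(S_n),$$
where the $A_k$ are inverse-strongly monotone, the $M_k$ are maximal monotone and the $S_n$ are nonexpansive.

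Building on work of Colao, Marino and Xu [9] and of Plubtieng and Sriprad [14], Dong and He [11] proposed the following method. Write $J_{M,\lambda}=(I+\lambda M)^{-1}$, and define $W_n=U_{n,N}$ by
$$U_{n,0}=I,\qquad U_{n,k}=t_{n,k}J_{M_k,\lambda_{k,n}}(I-\lambda_{k,n}A_k)U_{n,k-1}+(1-t_{n,k})I\quad(1\le k\le N).\tag{1.1}$$
Given $x_1\in H$, determine $u_n\in C$ and $x_{n+1}$ from
$$\begin{aligned}
&F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\
&x_{n+1}=\epsilon_n\gamma f(x_n)+\beta x_n+((1-\beta)I-\epsilon_nB)S_nW_nu_n.
\end{aligned}\tag{1.2}$$
Here $f$ is a contraction and $B$ is a strongly positive bounded linear operator. Their main result [11, Theorem 3.1] asserts strong convergence to the point $z\in\Omega$ that satisfies
$$\langle (B-\gamma f)z,x-z\rangle\ge0\quad\text{for all }x\in\Omega.\tag{1.3}$$
Their proof has eight steps and is preceded by eleven lemmas. It compares the operators at consecutive indices, obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [16], and identifies weak cluster points through a limiting $W$-mapping.

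For related methods it is known that consecutive operators need not be compared. Aoyama, Kimura and Kohsaka [3] and Aoyama and Kohsaka [5] proved general theorems of this kind for strongly quasinonexpansive sequences. See [1] for short deductions from such theorems, and [2] for the passage from Halpern iterations to steepest descent iterations. Written out in full, this approach first bounds the iterates. It then deals with the non-monotonicity of $\|x_n-z\|$ by a special selection of indices, as in Maingé [12] and Saejung and Yotkaew [15]; a recent variant is [6, Lemma 3.1]. To apply it here, one must also bring (1.2) to a standard form and verify the abstract hypotheses.

We instead derive directly from (1.2) the inequality
$$\|x_{n+1}-z\|^2\le(1-\mu\epsilon_n)\|x_n-z\|^2-\epsilon_nh_n,\qquad \mu>0.$$
The quantity $h_n$ contains a term $\mu\|x_n-z\|^2$, together with all the squared residuals of the $n$th step divided by $\epsilon_n$. Along any subsequence on which $h_n$ is negative, the first of these terms keeps $x_n$ bounded and the second forces its weak cluster points into $\Omega$. Then (1.3) gives $\liminf h_n\ge0$, and convergence follows.

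Keeping a residual divided by $\epsilon_n$ in the error term is not a new idea. We recall it from work of Yao and coauthors on split feasibility problems (see, e.g., [18]). The simplification here is to make this one term do the work of the boundedness argument and of all the lemmas on $W$-mappings as well.

We assume that $0<\beta<1$ and that $r_n$ and $\lambda_{k,n}$ are bounded away from zero, or merely that $\epsilon_n/r_n^2\to0$ and $\epsilon_n/\lambda_{k,n}^2\to0$. The ratio $\epsilon_n/r_n^2$ already appears in [19], for a viscosity equilibrium iteration. Our assumptions are weaker than those used in the proof in [11]. The statement printed there restricts neither $\beta$ nor the decay of $\lambda_{k,n}$, and in that literal form it is false; see Remark 3.2 and Example 3.3.

## 2. Preliminaries

Everything in this section is standard. We write $\rightharpoonup$ for weak convergence, and we use the identity
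$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.1}$$
A nonexpansive (that is, $1$-Lipschitz) mapping of $H$ has a closed convex set of fixed points. The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive, and $z\in D$ equals $P_Dx$ exactly when $\langle z-x,y-z\rangle\ge0$ for all $y\in D$.

A mapping $A:H\to H$ is $\kappa$-inverse-strongly monotone, where $\kappa>0$, if $\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2$ for all $x,y$. Such a mapping is $1/\kappa$-Lipschitz, and expanding the square shows that $I-\lambda A$ is nonexpansive for $0<\lambda\le2\kappa$.

A set-valued operator $T$ is monotone if $\langle e-e',p-p'\rangle\ge0$ whenever $e\in Tp$ and $e'\in Tp'$. In that case $J_{T,s}$ is single-valued and nonexpansive on the range of $I+sT$, for each $s>0$. If $T$ is maximal monotone, this range is $H$ by Minty's theorem (see [8]).

The bifunction $F$ is assumed to satisfy, for all $x,y,w\in C$:

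- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tw+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Under these conditions, for every $x\in H$ and $r>0$ there is $u\in C$ such that
$$F(u,y)+\frac1r\langle y-u,u-x\rangle\ge0\quad\text{for all }y\in C\tag{2.2}$$
(see [7, 10]). This fact and Minty's theorem are what make (1.2) well defined.

Following the known correspondence between bifunctions and operators (see [4]), put
$$A_Fu=\{e\in H:F(u,y)\ge\langle e,y-u\rangle\ \text{ for all }y\in C\}\quad(u\in C),$$
and $A_Fu=\emptyset$ for $u\notin C$. The set of zeros of $A_F$ is $EP(F)$, and (2.2) says that $(x-u)/r\in A_Fu$.

**Lemma 2.1.** *Let $T=A_F$, or let $T=A+M$ with $A$ $\kappa$-inverse-strongly monotone and $M$ maximal monotone. Then $T$ is monotone and $T^{-1}0$ is closed and convex. If $e_n\in Tq_n$, $e_n\to0$ and $q_n\rightharpoonup q$, then $0\in Tq$.*

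*Proof.* The operator $A_F$ is monotone by (A2), and $A+M$ is a sum of monotone operators. In both cases $I+sT$ is onto for some $s>0$. For $A_F$ this is (2.2). For $A+M$, take $s<\kappa$; then the contraction $p\mapsto J_{M,s}(x-sAp)$ has a fixed point, which solves $x\in p+sTp$. Hence $T^{-1}0=\operatorname{Fix}(J_{T,s})$ is closed and convex.

For the last assertion put $p=J_{T,s}q$, so that $(q-p)/s\in Tp$. Monotonicity gives $\langle se_n-(q-p),q_n-p\rangle\ge0$, and in the limit $-\|q-p\|^2\ge0$. Thus $p=q$ and $0\in Tq$. □

## 3. Main result

**Theorem 3.1.** *Let $F$ satisfy (A1)–(A4). For $1\le k\le N$, let $A_k:H\to H$ be $\alpha_k$-inverse-strongly monotone and let $M_k$ be maximal monotone. Let $S_n:H\to H$ be nonexpansive mappings that converge pointwise to a mapping $S$ with $\operatorname{Fix}(S)=\bigcap_n\operatorname{Fix}(S_n)$, and suppose that $\Omega\ne\emptyset$. Let $f:H\to H$ be a contraction with constant $\alpha\in(0,1)$, let $B$ be a bounded linear operator with $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x\in H$, and let $0<\gamma<\bar\gamma/\alpha$. Take*
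$$\beta,\epsilon_n\in(0,1),\qquad t_{n,k}\in[a,b]\subset(0,1),\qquad r_n>0,\qquad\lambda_{k,n}\in(0,2\alpha_k],$$
*and assume that*

1. *$\epsilon_n\to0$ and $\sum_n\epsilon_n=\infty$;*
2. *$\epsilon_n/r_n^2\to0$ and $\epsilon_n/\lambda_{k,n}^2\to0$ for each $k$.*

*(Condition 2 follows from condition 1 if $\liminf_n r_n>0$ and $\liminf_n\lambda_{k,n}>0$ for each $k$.)*

*Then (1.3) has a unique solution $z\in\Omega$, characterized by $z=P_\Omega(I-B+\gamma f)z$. For every $x_1\in H$, the sequences $\{x_n\}$, $\{u_n\}$ and $\{W_nu_n\}$ given by (1.1) and (1.2) converge strongly to $z$.*

*Proof.* Put $G=B-\gamma f$, $\mu=\bar\gamma-\gamma\alpha>0$ and $L=\|B\|+\gamma\alpha$. Then $G$ is $L$-Lipschitz and
$$\langle Gx-Gy,x-y\rangle\ge\mu\|x-y\|^2.\tag{3.1}$$
By Lemma 2.1, $\Omega$ is closed and convex. For every $s>0$, in particular for $s=1$, the solutions of (1.3) are the fixed points of $P_\Omega(I-sG)$. This mapping has Lipschitz constant at most $(1-2s\mu+s^2L^2)^{1/2}$, which is less than $1$ for small $s$. So $z$ exists and is unique.

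Name the points computed in the $n$th step as follows. Let $w_{n,0}=u_n$ and, for $1\le k\le N$,
$$p_{n,k}=J_{M_k,\lambda_{k,n}}(I-\lambda_{k,n}A_k)w_{n,k-1},\qquad w_{n,k}=t_{n,k}p_{n,k}+(1-t_{n,k})u_n.$$
Thus $w_{n,N}=W_nu_n$. Let $v_n=S_nw_{n,N}$ and $y_n=\beta x_n+(1-\beta)v_n$, and set
$$\rho_n=\|x_n-z\|,\qquad d_n=\Big(\|x_n-u_n\|^2+\sum_{k=1}^N\|p_{n,k}-u_n\|^2+\|x_n-v_n\|^2\Big)^{1/2}.$$
The points $u_n,v_n,y_n$ lie within $d_n$ of $x_n$, and the points $p_{n,k},w_{n,k}$ lie within $2d_n$ of $x_n$.

**Step 1.** With $c=\frac12\beta(1-\beta)a^N(1-b)$, we have
$$\|y_n-z\|^2\le\rho_n^2-2cd_n^2.\tag{3.2}$$

Since $(x_n-u_n)/r_n\in A_Fu_n$ and $0\in A_Fz$, monotonicity gives $\langle x_n-u_n,u_n-z\rangle\ge0$. Hence
$$\|u_n-z\|^2\le\rho_n^2-\|x_n-u_n\|^2.\tag{3.3}$$
The mapping $J_{M_k,\lambda_{k,n}}(I-\lambda_{k,n}A_k)$ is nonexpansive and fixes $z$, so $\|p_{n,k}-z\|\le\|w_{n,k-1}-z\|$. By (2.1), the numbers $\Delta_k=\|u_n-z\|^2-\|w_{n,k}-z\|^2$ therefore satisfy
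$$\Delta_0=0,\qquad\Delta_k\ge t_{n,k}\Delta_{k-1}+a(1-b)\|p_{n,k}-u_n\|^2.$$
As $t_{n,k}\ge a$, it follows that
$$\|w_{n,N}-z\|^2\le\|u_n-z\|^2-a^N(1-b)\sum_{k=1}^N\|p_{n,k}-u_n\|^2.\tag{3.4}$$
Finally, $\|v_n-z\|\le\|w_{n,N}-z\|$, so (2.1) gives
$$\|y_n-z\|^2\le\beta\rho_n^2+(1-\beta)\|w_{n,N}-z\|^2-\beta(1-\beta)\|x_n-v_n\|^2.$$
Inserting (3.4) and (3.3) proves (3.2).

**Step 2.** With $m_n=\|Gz\|+L\rho_n$ and $K=1+4/c$, we have
$$\rho_{n+1}^2\le(1-\mu\epsilon_n)\rho_n^2-\epsilon_nh_n,\tag{3.5}$$
where
$$h_n=\frac{cd_n^2}{\epsilon_n}+\mu\rho_n^2+2\langle Gz,x_n-z\rangle-K\epsilon_nm_n^2.$$

By (1.2), $x_{n+1}=y_n-\epsilon_ng_n$ with $g_n=Bv_n-\gamma f(x_n)$. Since $\|v_n-z\|\le\rho_n$, we have $\|g_n-Gz\|\le L\rho_n$, and so $\|g_n\|\le m_n$. Using $g_n=Gx_n+B(v_n-x_n)$ and (3.1), we obtain
$$\begin{aligned}
\langle g_n,y_n-z\rangle&=\langle Gx_n,x_n-z\rangle+\langle B(v_n-x_n),x_n-z\rangle+\langle g_n,y_n-x_n\rangle\\
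&\ge\mu\rho_n^2+\langle Gz,x_n-z\rangle-2m_nd_n.
\end{aligned}$$
Expanding $\|y_n-z-\epsilon_ng_n\|^2$ and applying (3.2) now gives
$$\rho_{n+1}^2\le\rho_n^2-2cd_n^2-2\epsilon_n\big(\mu\rho_n^2+\langle Gz,x_n-z\rangle\big)+4\epsilon_nm_nd_n+\epsilon_n^2m_n^2.$$
Since $4\epsilon_nm_nd_n\le cd_n^2+(4/c)\epsilon_n^2m_n^2$, this proves (3.5).

**Step 3.** $\liminf_n h_n\ge0$.

Suppose instead that $h_n\le-\eta<0$ along a subsequence, and restrict $n$ to that subsequence. Since $\epsilon_n\to0$, we eventually have $K\epsilon_nm_n^2\le1+\mu\rho_n^2/2$, and then
$$\frac{cd_n^2}{\epsilon_n}+\frac\mu2\rho_n^2\le2\|Gz\|\rho_n+1.$$
Hence $\rho_n$ and $d_n^2/\epsilon_n$ are bounded. By conditions 1 and 2, the numbers $d_n$, $d_n/r_n$ and $d_n/\lambda_{k,n}$ tend to $0$. After passing to a further subsequence, $x_n\rightharpoonup q$ for some $q$, and so also $u_n\rightharpoonup q$ and $p_{n,k}\rightharpoonup q$.

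We check that $q\in\Omega$. By the definitions of $u_n$ and $p_{n,k}$,
$$\frac{x_n-u_n}{r_n}\in A_Fu_n,\qquad\frac{w_{n,k-1}-p_{n,k}}{\lambda_{k,n}}+A_kp_{n,k}-A_kw_{n,k-1}\in(A_k+M_k)p_{n,k}.$$
These vectors have norms at most $d_n/r_n$ and $4d_n(1/\lambda_{k,n}+1/\alpha_k)$, which tend to $0$. Lemma 2.1 gives $q\in EP(F)$ and $q\in I(A_k,M_k)$ for every $k$. Next,
$$\|x_n-Sq\|\le\|x_n-v_n\|+\|w_{n,N}-q\|+\|S_nq-Sq\|\le\|x_n-q\|+o(1).$$
As in Opial's argument [13], it follows that
$$\|q-Sq\|^2=\|x_n-Sq\|^2-\|x_n-q\|^2-2\langle x_n-q,q-Sq\rangle\le o(1).$$
Thus $q\in\operatorname{Fix}(S)$, and so $q\in\Omega$.

Now drop the first two terms of $h_n$, which are nonnegative. Along our subsequence $\epsilon_nm_n^2\to0$, so (1.3) yields
$$-\eta\ge\liminf h_n\ge2\langle Gz,q-z\rangle\ge0,$$
a contradiction.

**Step 4.** The three sequences converge strongly to $z$.

This is the usual final estimate (cf. [17]). Fix $\eta>0$. By Step 3 there is $n_0$ such that $h_n\ge-\mu\eta$ and $\mu\epsilon_n<1$ for all $n\ge n_0$. For these $n$, (3.5) gives
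$$\rho_{n+1}^2-\eta\le(1-\mu\epsilon_n)(\rho_n^2-\eta)\le\dots\le(\rho_{n_0}^2-\eta)\prod_{j=n_0}^n(1-\mu\epsilon_j).$$
The product tends to $0$ because $\sum_n\epsilon_n=\infty$. Hence $\limsup_n\rho_n^2\le\eta$ for every $\eta>0$, that is, $x_n\to z$. By (3.3) and (3.4), $\|W_nu_n-z\|\le\|u_n-z\|\le\rho_n\to0$. □

**Remark 3.2.** We compare Theorem 3.1 with [11, Theorem 3.1]. We read that statement, as its proof does, with $\Omega\ne\emptyset$ and $B$ strongly positive. The variable $y$ in (1.2) ranges over $C$, where $F$ is defined, and $C=H$ is allowed.

The proof in [11] uses two further hypotheses that are missing from the statement. Its Step 3 applies Suzuki's lemma, which requires $0<\beta<1$. Its Step 6 relies on [11, Lemmas 2.10 and 2.11], which require $\lambda_{k,n}\to\lambda_k>0$. With these hypotheses restored, or with just $\liminf_n\lambda_{k,n}>0$ in place of the second, the theorem of Dong and He is a special case of Theorem 3.1.

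Our proof does not use their conditions
$$\frac{r_{n+1}}{r_n}\to1,\qquad\frac{\lambda_{k,n+1}}{\lambda_{k,n}}\to1,\qquad t_{n,k}-t_{n-1,k}\to0.$$
Their condition that $\sum_n\sup_{x\in D}\|S_{n+1}x-S_nx\|<\infty$ for bounded sets $D$ is replaced by the pointwise convergence that it implies.

**Example 3.3.** Neither missing hypothesis can simply be dropped. Take
$$H=C=\mathbb R,\quad F=0,\quad N=1,\quad A_1=0,\quad B=I,\quad f\equiv1,$$
with $\alpha_1=\gamma=\bar\gamma=r_n=1$ and $\alpha=t_{n,1}=\frac12$. In both cases below $u_n=x_n$, $\Omega=\{0\}$, and all the hypotheses printed in [11, Theorem 3.1] hold.

(a) *Vanishing step sizes.* Let $M_1=S_n=I$, $\beta=\frac12$ and $\lambda_{1,n}=\epsilon_n=1/(n+1)$. For $x\ge0$ we have $W_nx=\frac{x}{2(1+\epsilon_n)}+\frac x2\ge(1-\frac{\epsilon_n}2)x$. So $x_n\ge0$ implies
$$x_{n+1}\ge\epsilon_n+\tfrac12x_n+(\tfrac12-\epsilon_n)(1-\tfrac12\epsilon_n)x_n\ge\epsilon_n+(1-\tfrac54\epsilon_n)x_n.$$
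If $x_1=1$, induction gives $x_n\ge\frac45$ for all $n$. Hence $x_n\not\to0$.

(b) *No relaxation.* Let $M_1=0$, $S_n=-I$, $\beta=0$ and $\lambda_{1,n}=1$. Let $\epsilon_n=1/(n+1)$ for odd $n$ and $\epsilon_n=2^{-n}$ for even $n$. Then $x_{n+1}+x_n=\epsilon_n(1+x_n)$, and therefore
$$x_{2j+2}-x_{2j}=\epsilon_{2j+1}(1+x_{2j+1})-\epsilon_{2j}(1+x_{2j}).$$
If $x_n\to0$, summing over $j$ would give $x_{2j}\to+\infty$, which is absurd.
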